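# On the Memory Needed to Optimise Objectives in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov reward can be maximised without memory, and the return of a $k$-state reward machine can be maximised with $k$ memory states. We study the converse question of which objectives an agent with bounded memory can optimise. An explicit answer was known for continuous objectives and memoryless agents. We give one for every memory size, and for every bounded objective that is a convergent sum of history-dependent rewards. We prove that $k$ memory states suffice in all environments exactly when the objective is the return of a $k$-state reward machine with transition-dependent discounting, up to penalties that no finite-state agent incurs. The agent may randomise, and its memory may be redesigned for each environment. For continuous objectives, environments with two states already determine the memory requirement exactly, and fixed-size linear recurrent networks can optimise no more objectives than finite automata. Finally, we drop the expected-utility assumption. If a continuous preference over trajectory lotteries has bounded-memory policies that are optimal from all initial distributions at once, then it is a monotone function of the expected return of a reward machine.

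## 1 Introduction

Many tasks in reinforcement learning (RL) depend on the past. A common way to specify them is with a reward machine, a finite automaton that reads the history and issues rewards (Toro Icarte et al., 2022). An agent that tracks the state of the machine needs no other memory. However, there are many other objectives, including risk-sensitive utilities, non-exponential discounting and arbitrary scores on trajectories. One might expect some of these to need little memory too, since an agent only has to choose good actions and never has to compute its score.

In this paper, we determine which objectives can be optimised with bounded memory. Gimbert (2007) studied the memoryless case, and Kozachinskiy (2023) proved that a continuous objective with memoryless optimal policies in all Markov decision processes is a discounted sum with label-dependent discounts. To our knowledge, no such representation was known for agents with memory. One difficulty is that the agent may use a different automaton in each environment, so there is no obvious candidate for the reward machine.

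Our approach resembles that of Subramani et al. (2024), who compare objective-specification formalisms by the *orderings* they induce, and separate them using small environments. They work with stationary policies and do not study memory. We compare orderings within a single objective. After each history, the objective induces an ordering of the possible futures, and we count how many orderings arise. We show that whenever the memory requirement is bounded, it equals this count, and the orderings are the states of a reward machine. We also use their observation that one discounted return can encode a whole trajectory, which supplies our extreme examples.

Section 2 gives the definitions, and Section 3 states the results with some intuition. Section 4 covers earlier work and limitations. The proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Basic definitions

Fix a finite set $\Sigma$ of *labels*, with $d=|\Sigma|\ge2$. A label records what the objective sees of one step. A *word* is an element of $\Sigma^*$, and a *trajectory* is an element $\xi=\sigma_0\sigma_1\cdots$ of $\Sigma^\omega$. A *lottery* is a probability measure on trajectories. Trajectories have the product topology and lotteries have the weak topology. Both spaces are compact.

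**Definition 2.1 (Environment).** An environment has a finite set of states $\mathcal S$, finite non-empty action sets $\mathcal A(s)$, and transition laws $\mathcal T(\cdot\mid s,a)\in\Delta(\Sigma\times\mathcal S)$. A policy $\pi$ may randomise and use the whole history. Together with an initial distribution on $\mathcal S$, it generates a lottery $L_\pi$.

**Definition 2.2 (Controller).** A $k$-state controller is a policy with a memory set $M$ of size $k$, an initial memory state, an action rule $\alpha(a\mid m,s)$ and an update rule $\upsilon(m'\mid m,s,a,\sigma,s')$. Both rules may be stochastic.

**Definition 2.3 (Sufficiency).** Let $f:\Sigma^\omega\to\mathbb R$ be bounded and Borel, and let $J(\pi)=\int f\,dL_\pi$. We say that *$k$ states suffice* for $f$ in an environment if, for each initial distribution, the supremum of $J$ over $k$-state controllers equals its supremum over all policies.

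The controller may thus depend on the environment, the initial distribution and the desired accuracy.

### 2.2 Formalism definitions

Table 1 lists the objectives we consider.

| Formalism | Specification | Value of $\pi$ |
|---|---|---|
| Reward machine | Definition 2.4 | $\int G\,dL_\pi$ |
| Continuous objective | a continuous $f:\Sigma^\omega\to\mathbb R$ | $\int f\,dL_\pi$ |
| Cumulative objective | a bounded $f(\xi)=\sum_t\rho(\sigma_0\cdots\sigma_t)$, for any $\rho:\Sigma^*\to\mathbb R$ whose series always converges | $\int f\,dL_\pi$ |
| Lottery objective | a continuous $U:\Delta(\Sigma^\omega)\to\mathbb R$ | $U(L_\pi)$ |

*Table 1: The four formalisms used in this paper.*

By telescoping, the cumulative objectives are the bounded pointwise limits of finite-horizon scores. They include all continuous objectives, as well as reachability, safety, the largest reward received, and the event that a discounted return meets a threshold.

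**Definition 2.4 (Reward machine).** A reward machine has a finite state set $Q$, an initial state $q_0$, a constant $c$, and maps $\delta:Q\times\Sigma\to Q$, $r:Q\times\Sigma\to\mathbb R$ and $\gamma:Q\times\Sigma\to[0,1]$. A transition is *undiscounted* if $\gamma=1$ on it. We require $r=0$ on every transition that lies on a cycle of undiscounted transitions. With $q_{t+1}=\delta(q_t,\sigma_t)$, the return is
$$G(\xi)=c+\sum_{t\ge0}\Gamma_t\,r(q_t,\sigma_t),\qquad \Gamma_t=\prod_{i<t}\gamma(q_i,\sigma_i).$$

The series converges absolutely (Lemma B.1). Appendix A.2 treats machines with a constant discount.

#### 2.2.1 Additional machinery

A lottery is *finite-state* if it is generated by an environment with one action per state. Let $\Lambda$ be the set of these lotteries. It is convex, and contains the lottery of every controller and the point mass $\delta_\xi$ on every ultimately periodic trajectory. If $\mu\in\Lambda$, then $\Lambda$ also contains $w\mu$, the lottery that emits the word $w$ and continues with $\mu$.

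**Definition 2.5 (Residual orderings, $N(f)$).** For a word $w$, let $f_w(\xi)=f(w\xi)$ and $F_w(\mu)=\int f_w\,d\mu$. The word $w$ is *live* if $F_w$ is non-constant on $\Lambda$. Two live words are *equivalent* if their functions $F_w$ induce the same ordering of $\Lambda$. We write $N(f)$ for the number of equivalence classes.

Two non-constant affine functions on a convex set induce the same ordering exactly when one is an increasing affine function of the other. Hence $w$ and $w'$ are equivalent exactly when $F_{w'}=a+bF_w$ with $b>0$. In that case $w\sigma$ and $w'\sigma$ are either equivalent or both not live. Every prefix of a live word is live.

For continuous $f$, density of the ultimately periodic trajectories gives pointwise versions of these notions. The word $w$ is live when $f_w$ is non-constant, and equivalence means $f_{w'}=a+bf_w$ with $b>0$.

## 3 Results

### 3.1 Positive Results

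**Theorem 3.1.** *For a cumulative objective $f$ and $k\ge1$, the following are equivalent.*

*(a) $k$ states suffice for $f$ in every environment.*

*(b) Some reward machine with at most $k$ states has a return $G$ such that $f\le G$ everywhere, and $f=G$ almost surely under every finite-state lottery.*

*If such a $k$ exists, the least one is $\max(1,N(f))$.* Proof: B.2.

Under (b), the objective and the machine give every controller the same value, and they have the same optimal value. The inequality allows for penalties that finite-state agents never incur (Appendix A.1). The theorem also shows that randomising the memory, or adapting it to the environment, never saves even one state in the worst case.

The proof offers the agent a menu of futures whose best item identifies the current residual ordering. These menus may require large environments, so memory could conceivably stay bounded at each fixed environment size. For continuous objectives, this does not happen.

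**Theorem 3.2.** *Let $f$ be continuous.*

*(i) $k$ states suffice in every two-state environment if and only if $f$ is the return of a reward machine with at most $k$ states.*

*(ii) If some fixed $k$ suffices in every two-state environment with at most $d$ actions per state, then $f$ is the return of a reward machine.* Proof: B.3.

One of the two states emits almost uniform labels, and in the other the agent chooses every label. The agent's choices therefore compare average continuations with best continuations. We show that these comparisons, taken over all histories, determine the objective up to an increasing affine map.

Our third theorem assumes neither expected utility nor any axiom about time.

**Theorem 3.3.** *For a lottery objective $U$, the following are equivalent.*

*(a) For every $n$ there is a $k$ with this property: each environment with at most $n$ states, and at most $n$ actions per state, has a $k$-state controller that maximises $U(L_\pi)$ for all initial distributions at once.*

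*(b) $U(\mu)=\varphi(\int G\,d\mu)$, where $G$ is the return of a reward machine and $\varphi$ is non-decreasing.* Proof: B.4.

Optimality from all initial distributions is the usual notion in dynamic programming, and it matters here. The objective $-(\int G\,d\mu-c)^2$, for a discounted Markov return $G$, has a memoryless optimal policy for each initial distribution separately, because it depends only on the occupancy measure.

### 3.2 Negative Results

**Proposition 3.4.** *Let $G=\sum_t\gamma^tR(\sigma_t)$, with $R$ non-constant and $0<\gamma<1$. Let $\psi$ be strictly concave or strictly convex, with a continuous positive derivative on $[\min G,\max G]$. For every $k$, there is a two-state environment with at most $d$ actions per state in which $k$ states do not suffice for $\psi(G)$.* Proof: B.5.

Agents often have real-valued memory, which cannot be measured by counting states. We measure it instead by the decision rules that it can support.

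A *probe environment* starts uniformly in one of two states, $W$ and $D$. State $W$ has one action, which emits a uniform label and independently moves to $W$ or $D$ with equal probability. State $D$ is never revisited, and the rest of the environment is arbitrary. The history on arrival at $D$ is thus just a word, and every word has positive probability.

Call a class $\mathcal H$ of functions $\Sigma^*\to\{0,1\}$ *adequate* for $f$ if the following holds. In every probe environment with actions $\{0,1\}$ at $D$, some $h\in\mathcal H$ chooses, after each word, an action with the highest optimal continuation value. Behaviour after this first decision is unrestricted.

**Theorem 3.5.** *Let $f$ be continuous. If $f$ is the return of a $k$-state reward machine, some adequate class has VC dimension at most $k$. If $f$ is not the return of any reward machine, then for every $T$, every adequate class has VC dimension at least $(T+1)/d$ on words of length at most $T$.* Proof: B.5.

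**Corollary 3.6.** *Consider a recurrence $z\leftarrow A_\sigma z+b_\sigma$ of fixed dimension, followed by a thresholded ReLU network of fixed size. Allow the initial vector and all weights to be arbitrary reals chosen for each environment. If this class is adequate for a continuous $f$, then $f$ is the return of a reward machine.* Proof: B.5.

The next result uses the injective return of Subramani et al. (2024). It shows that the obstacle lies in reading the memory, since one real number can store any history. It also shows that two states cannot be reduced to one in Theorem 3.2.

**Proposition 3.7.** *Let $R:\Sigma\to\{1,\dots,d\}$ be a bijection, and let $G=\sum_t(d+1)^{-t}R(\sigma_t)$.*

*(i) A fixed one-dimensional linear recurrence with an unrestricted readout is adequate for every continuous objective.*

*(ii) Every class that is adequate for $\log G$ shatters every finite set of words.*

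*(iii) For $d=2$, one memory state suffices for $\log G$ in every one-state environment, although $\log G$ is not the return of a reward machine.* Proof: B.5.

## 4 Discussion and Related Work

Pitis (2019), Shakerinava and Ravanbakhsh (2022) and Bowling et al. (2023) derive Markov rewards with transition-dependent discounts from the von Neumann–Morgenstern axioms and further axioms about time. Abel et al. (2021) and Subramani et al. (2024) exhibit tasks that particular formalisms cannot express. Theorem 3.3 gives a different foundation for reward: it assumes continuity and the existence of bounded optimal agents, and it obtains reward machines.

The closest earlier result is the memoryless theorem of Kozachinskiy (2023). Theorem 3.2 with $k=1$ recovers it from the weaker hypothesis that randomised memoryless policies suffice in two-state environments. Bouyer, Oualhadj, Randour and Vandenhove (2023) characterise, through monotony and selectivity conditions, when a *given* environment-independent memory structure suffices for pure strategies. Their conditions apply to more general preferences than ours. We do not fix the memory structure, we allow it to be stochastic, and we obtain a formula for the objective.

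Related results are known for non-stochastic games. Colcombet et al. (2014) compute the memory of safety conditions from their residuals. Bouyer, Randour and Vandenhove (2023) characterise $\omega$-regular conditions through finite-memory determinacy on infinite graphs. Counting residuals goes back to Nerode (1958). Our treatment of undiscounted cycles is a real-valued analogue of Staiger's (1983) theorem that an $\omega$-language with finitely many residuals is regular if it is both $F_\sigma$ and $G_\delta$.

Deriving independence from consistent behaviour in decision problems is an idea of Hammond (1988). Carr et al. (2024) give conditions on preferences under which optimal policies exist, and Marthe et al. (2023) classify the continuous functionals of the return that distributional dynamic programming can optimise. Uniform optimality has also been studied for risk measures under model uncertainty (arXiv:2612.31397). Our menus are a form of the spherical scoring rule (Gneiting and Raftery, 2007). The capacity estimate in Corollary 3.6 follows Goldberg and Jerrum (1995) and DasGupta and Sontag (1996).

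### 4.1 Limitations and Future Work

Limit average rewards, and temporal logic formulas such as "infinitely often", are not cumulative, so our theorems do not cover them. Theorems 3.2, 3.3 and 3.5 also assume continuity.

We study memory that stays bounded as the error tends to zero. At any fixed error, every continuous objective can be handled with finite memory by truncating the horizon. We do not determine how this memory grows.

We also do not characterise objectives that need finite memory in each environment with no common bound. This class is larger. A sum of two returns with different discounts has eventually stationary optimal policies (Feinberg and Shwartz, 1994), but in general has infinitely many residual orderings.

## 5 Conclusion

Among cumulative objectives, reward machines describe exactly what bounded-memory agents can optimise, up to penalties that those agents never incur. The memory required is the number of non-trivial orderings that the objective induces on its own futures. For continuous objectives, this number is already attained in two-state environments. A designer who chooses a continuous objective outside this class must therefore accept either approximation or memory that is not bounded by the size of the environment.

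## Reproducibility Statement

The paper contains no experiments. Section 2 and the theorem statements give the assumptions, and the appendices contain the proofs.

## A Appendix: Further Discussion

### A.1 The inequality in Theorem 3.1

Let $f$ equal $0$ on one trajectory $x$ that is not ultimately periodic, and $1$ elsewhere. It is cumulative, and it is not a machine return, since infinitely many of the functions $f_w$ are pairwise unrelated by affine maps.

Every finite-state lottery gives $x$ probability zero. Otherwise, by Lévy's zero–one law, every late suffix of $x$ would have probability above $1/2$ from some state of the generating chain. Only finitely many trajectories have that property, so $x$ would be ultimately periodic. Thus $f$ satisfies (b) with $G=1$, and one memory state suffices.

### A.2 Constant discounting

Let $f$ be continuous, let $0<\gamma<1$, and write $\operatorname{osc}=\max-\min$. Then $f$ is the return of a machine with constant discount $\gamma$ if and only if $N(f)<\infty$ and the ratio $\gamma^{-|w|}\operatorname{osc}(f_w)$ is bounded away from $0$ and $\infty$ on live words.

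For necessity, $f_w$ is a constant plus $\gamma^{|w|}$ times one of finitely many functions.

For sufficiency, take the machine of Lemma B.4. In it, $\operatorname{osc}(f_w)$ equals $\operatorname{osc}(f)$ times the product of the discounts along $w$. Repeating a cycle of positive discounts shows that its product must be $\gamma$ to the power of its length. Deleting cycles then shows that the ratio takes finitely many values. Hence the functions $g_w=\gamma^{-|w|}(f_w-\min f_w)$ form a finite set. They satisfy
$$g_w(\sigma\xi)=\min_{\xi'}g_w(\sigma\xi')+\gamma\,g_{w\sigma}(\xi),$$
so they are the states of the required machine.

## B Appendix: Theorems and Proofs

### B.1 Basic lemmas

**Lemma B.1.** *The return $G$ of a $k$-state machine converges absolutely and is bounded. Every environment has a deterministic $k$-state controller that maximises $\int G\,dL_\pi$ for all initial distributions.*

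*Proof.* Let $\bar\gamma$ be the largest discount below $1$, or $0$ if there is none. An undiscounted transition with non-zero reward leaves a strongly connected component of the graph of undiscounted transitions. A run of undiscounted transitions therefore contains at most $k-1$ of these. So, from every machine state,
$$\sum_t\Gamma_t|r(q_t,\sigma_t)|\le B:=\frac{k\max|r|}{1-\bar\gamma}.$$

Multiply every discount by $\lambda<1$. The Bellman operator on $\mathcal S\times Q$ is then a contraction, so some deterministic stationary policy on $\mathcal S\times Q$ is optimal from every state. There are finitely many such policies, so one is optimal along a sequence $\lambda\uparrow1$. By dominated convergence, the value of every policy converges along this sequence, and the same policy is optimal at $\lambda=1$. It is a controller with memory $Q$. ∎

**Lemma B.2 (Menus).**

*(i) Let $y_1,\dots,y_n\in\mathbb R^m$ be non-constant vectors, no two related by an increasing affine map applied coordinatewise. There are probability vectors $p_0,\dots,p_n$ with $\langle p_i,y_i\rangle>\langle p_j,y_i\rangle$ whenever $i\ge1$ and $j\ne i$.*

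*(ii) Let $w_1,\dots,w_n$ be pairwise inequivalent live words. There are $\mu_0,\dots,\mu_n\in\Lambda$ with $F_{w_i}(\mu_i)>F_{w_i}(\mu_j)$ whenever $i\ge1$ and $j\ne i$.*

*Proof.* (i) Write $y_i=a_i\mathbf 1+b_ie_i$, where $b_i>0$ and $e_i$ is a unit vector whose coordinates sum to zero. The $e_i$ are distinct. Put $e_0=0$ and $p_j=(\mathbf 1+e_j)/m$. Then $\langle p_j,y_i\rangle=a_i+b_i\langle e_j,e_i\rangle/m$, which is uniquely maximised at $j=i$.

(ii) Choose $\nu_1,\dots,\nu_m\in\Lambda$ that witness the liveness of each word and the inequivalence of each pair. Apply (i) to $y_i=(F_{w_i}(\nu_l))_{l\le m}$, and put $\mu_j=\sum_lp_j(l)\nu_l$. ∎

An action *launches* $\mu\in\Lambda$ if it performs the first step of a separate copy of a chain that generates $\mu$.

### B.2 Cumulative objectives

**Lemma B.3.** *If $k$ states suffice for $f$ in every environment, then $N(f)\le k$.*

*Proof by construction.* Suppose that $w_1,\dots,w_{k+1}$ are live and pairwise inequivalent. Take the probe environment in which action $i$ at $D$ launches the lottery $\mu_i$ of Lemma B.2, for $1\le i\le k+1$. An optimal policy picks the best action after each word. After $w_i$, this is uniquely action $i$.

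A $k$-state controller picks action $i$ after $w_i$ with probability at most $\sum_m\alpha(i\mid m,D)$. These bounds sum to $k$, so its $k+1$ conditional error probabilities sum to at least $1$. Its value is therefore below the optimum by at least
$$\min_i\Pr(\text{arrival at }D\text{ after }w_i)\cdot\min_{i\ne j}\big(F_{w_i}(\mu_i)-F_{w_i}(\mu_j)\big).$$
This is positive and independent of the controller, a contradiction. ∎

**Lemma B.4.** *Let $f$ be cumulative with $N(f)<\infty$. Some machine with $\max(1,N(f))$ states satisfies $\int G\,d\mu=\int f\,d\mu$ for all $\mu\in\Lambda$. If $f$ is continuous, then $G=f$.*

**Intuition:** Reading a label shifts and rescales a residual value function. The shift is the reward and the scale is the discount. What remains is the value of staying forever on undiscounted transitions, which we show is constant on each component.

*Proof.* If $N(f)=0$, take one state with $r=\gamma=0$ and a suitable constant. Otherwise the empty word is live.

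*Step 1: the machine.* Let $Q$ be the set of classes, and let $q_0$ be the class of the empty word. For $q\in Q$ and $w\in q$, let $F_q$ be $F_w$ affinely normalised to have infimum $0$ and supremum $1$ on $\Lambda$. This does not depend on $w$.

Since $F_w(\sigma\mu)=F_{w\sigma}(\mu)$, we can write
$$F_q(\sigma\mu)=r_0(q,\sigma)+\gamma(q,\sigma)F_{\delta(q,\sigma)}(\mu).\tag{1}$$
If $w\sigma$ is live, then $\delta(q,\sigma)$ is its class and $\gamma(q,\sigma)>0$. Otherwise $\gamma(q,\sigma)=0$ and $\delta(q,\sigma)$ is arbitrary. The normalisation gives $r_0\ge0$ and $r_0+\gamma\le1$. Hence $\gamma\le1$, and $r_0=0$ on undiscounted transitions.

*Step 2: undiscounted components.* Call a strongly connected component of the graph of undiscounted transitions a *plateau* if it contains a cycle. For $q$ in a plateau $P$, let $Z_q$ be the set of trajectories whose run from $q$ uses only undiscounted transitions inside $P$. This set is non-empty and compact. We claim that $F_q(\mu)$ takes a single value $h_P$, over all $q\in P$ and all $\mu\in\Lambda$ concentrated on $Z_q$.

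Fix $q_1\in P$ and $w\in q_1$, and write $F_w=a+bF_{q_1}$ with $b>0$. Baire's theorem states that a pointwise limit of continuous real functions on a non-empty compact metric space has a point of continuity. It applies to the restriction of $f_w$ to $Z_{q_1}$. So for each $\varepsilon>0$, some word $x$ labels a path in $P$ from $q_1$, and $f_w$ varies by at most $\varepsilon$ on $Z_{q_1}\cap x\Sigma^\omega$.

Given $q$ and $\mu$ as in the claim, extend $x$ to a path $xy$ in $P$ that ends at $q$. By (1), $F_q(\mu)=F_{q_1}(xy\mu)$. The lottery $xy\mu$ is concentrated on $Z_{q_1}\cap x\Sigma^\omega$. All the values in question therefore lie within $\varepsilon/b$ of each other, and the claim follows.

*Step 3: the rewards.* Let $h(q)=h_P$ on each plateau $P$, and let $h(q)=0$ elsewhere. Put
$$F'_q=F_q-h(q),\qquad r(q,\sigma)=r_0(q,\sigma)+\gamma(q,\sigma)h(\delta(q,\sigma))-h(q).$$
Then (1) holds with $F'$ and $r$, and $r$ vanishes on undiscounted cycles.

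Let $\mu\in\Lambda$ be generated by a chain $(s_t)$, and let $\mu_s$ be the lottery from state $s$. Iterating (1) gives
$$F'_{q_0}(\mu)=\mathbb E\sum_{t<n}\Gamma_t\,r(q_t,\sigma_t)+\mathbb E\big[\Gamma_nF'_{q_n}(\mu_{s_n})\big].$$
The finite chain $(s_t,q_t)$ almost surely enters a closed recurrent class. There are two cases.

- Some step of positive probability in the class has discount below $1$. Then $\Gamma_n\to0$ almost surely.
- All such steps are undiscounted. Then the machine states of the class lie in one plateau, $\mu_{s_n}$ is concentrated on $Z_{q_n}$, and $F'_{q_n}(\mu_{s_n})=0$.

So the last expectation tends to zero by bounded convergence. The first converges by the bound in Lemma B.1. Undoing the normalisation at $q_0$ rescales the rewards and adds a constant, which gives $G$.

*Step 4: continuous objectives.* If a word $x$ labelled an undiscounted cycle at the class of $w$, then $F_{wx^n}$ would have the same positive oscillation for all $n$. For continuous $f$, this contradicts uniform continuity. So every cycle has a discounted transition, $\Gamma_t\to0$ uniformly, and $G$ is continuous. Since $f$ and $G$ agree on ultimately periodic trajectories, they are equal. ∎

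*Proof of Theorem 3.1.* Assume (b). The controller of Lemma B.1 attains the optimal value for $G$, and has the same value for $f$. Since $f\le G$, no policy does better for $f$. This gives (a).

Assume (a). Lemmas B.3 and B.4 give a machine with $\max(1,N(f))\le k$ states whose return has the same integral as $f$ on $\Lambda$. By (a), the optimal value for $f$ in any environment is then at most the supremum of $G$ over the trajectories possible there. Fix a trajectory $x$.

Suppose that its run has infinitely many discounted transitions. Take the environment that emits the first $t$ labels of $x$ and then lets the agent choose every label. Some policy produces $x$, so $f(x)\le G(x)+2B\,\Gamma_t(x)$. Letting $t\to\infty$ gives $f(x)\le G(x)$.

Otherwise the run eventually uses only the undiscounted transitions of one plateau. Take the environment that emits $x$ up to that time and then lets the agent choose among those transitions. They all have reward zero, so $G=G(x)$ on every possible trajectory. Again $f(x)\le G(x)$.

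Thus $f\le G$, and equality of integrals gives almost sure equality under each $\mu\in\Lambda$. This proves (b) with $\max(1,N(f))$ states. Lemma B.3 shows that no smaller number suffices. ∎

### B.3 Two-state environments

In this section $f$ is continuous. Let $\mathrm{av}(w)$ be the mean of $f_w$ under independent uniform labels, and let $\mathrm{mx}(w)=\max f_w$. The uniform lottery has full support, so $w$ is live exactly when $\mathrm{av}(w)<\mathrm{mx}(w)$.

Define $y(w)\in\mathbb R^{\Sigma\times\{D,C\}}$ by
$$y(w)_{\sigma,D}=\mathrm{av}(w\sigma),\qquad y(w)_{\sigma,C}=\mathrm{mx}(w\sigma).$$
Then
$$\mathrm{av}(w)=\frac1d\sum_\sigma y(w)_{\sigma,D},\qquad \mathrm{mx}(w)=\max_\sigma y(w)_{\sigma,C}.\tag{2}$$
In particular, $y(w)$ is non-constant when $w$ is live. The *type* of a live word is $y(w)$ up to increasing affine maps.

**Lemma B.5.** *Suppose that a deterministic automaton over $\Sigma$ has $K$ states, and that live words which reach the same state have the same type. Then $N(f)\le K$.*

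**Intuition:** A type describes how the average and the best value change in one step. Successive types therefore determine the entire residual objective.

*Proof.* Let live words $w,w'$ reach the same state. Let $\ell$ be the increasing affine map that sends $\mathrm{av}(w)$ to $\mathrm{av}(w')$ and $\mathrm{mx}(w)$ to $\mathrm{mx}(w')$. We show by induction on the word $x$ that
$$\mathrm{av}(w'x)=\ell(\mathrm{av}(wx)),\qquad \mathrm{mx}(w'x)=\ell(\mathrm{mx}(wx)).$$

Assume this for $x$. If $\mathrm{av}(wx)=\mathrm{mx}(wx)$, then both $f_{wx}$ and $f_{w'x}$ are constant, and the identities pass to $x\sigma$.

Otherwise $wx$ and $w'x$ are both live and reach the same state. So $y(w'x)=\ell'(y(wx))$ for an increasing affine map $\ell'$. By (2), $\ell'$ agrees with $\ell$ at the two distinct points $\mathrm{av}(wx)$ and $\mathrm{mx}(wx)$. Hence $\ell'=\ell$, which gives the identities for every $x\sigma$.

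As $x$ runs through the prefixes of a trajectory $\xi$, continuity gives $\mathrm{av}(wx)\to f_w(\xi)$, and likewise for $w'$. Therefore $f_{w'}=\ell\circ f_w$. ∎

Given $p_1,\dots,p_n\in\Delta(\Sigma\times\{D,C\})$ and $0<\eta<1$, define an environment $E_\eta$ with states $D$ and $C$.

- At $C$ there are $d$ actions. Action $\sigma$ emits $\sigma$ and stays at $C$.
- At $D$ there are $n$ actions. With probability $1-\eta$, action $j$ emits a uniform label and stays at $D$. With probability $\eta$, it draws the label and the next state from $p_j$.

**Lemma B.6.** *Suppose that $k$ states suffice in every $E_\eta$. Then there is a deterministic $k$-state automaton over $\Sigma$, with an output in $\{1,\dots,n\}$ at each state, whose output after every word $w$ maximises $\langle p_j,y(w)\rangle$ over $j$.*

*Proof.* Fix $\eta$ and start at $D$. The parameters of $k$-state controllers form a compact set. The value is continuous on this set, because $f$ is a uniform limit of finite-horizon functions. So some $k$-state controller is exactly optimal.

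The optimal value of $f_w$ from $C$ is $\mathrm{mx}(w)$. Let $V_\eta(w)$ be its optimal value from $D$. Let $y_\eta(w)$ be $y(w)$ with each $\mathrm{av}(w\sigma)$ replaced by $V_\eta(w\sigma)$. At $D$ after $w$, the optimal continuation value of action $j$ is
$$\frac{1-\eta}{d}\sum_\sigma V_\eta(w\sigma)+\eta\,\langle p_j,y_\eta(w)\rangle.\tag{3}$$

For each memory state $m$, choose an action $j(m)$ with $\alpha(j(m)\mid m,D)>0$. For each $\sigma$, choose a successor in the support of $\upsilon(\cdot\mid m,D,j(m),\sigma,D)$. These choices define an automaton with outputs $j(m)$.

For every word $w$, the controller has positive probability of following the automaton's run on $w$ while remaining at $D$, and then playing the automaton's output. That output must maximise (3), since otherwise a change of policy at this history would raise the value. So it maximises $\langle p_j,y_\eta(w)\rangle$.

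Under any policy, the first $t$ steps from $D$ all use the uniform branch with probability $(1-\eta)^t$. Conditional on this event, their labels are independent and uniform. Uniform continuity of $f$ therefore gives $V_\eta(w)\to\mathrm{av}(w)$ as $\eta\to0$, and so $y_\eta(w)\to y(w)$.

There are finitely many $k$-state automata with $n$ outputs. One of them occurs along a sequence $\eta\to0$, and taking limits proves the lemma. ∎

*Proof of Theorem 3.2.* Constant objectives are immediate, so let $f$ be non-constant.

(i) The "if" direction is Lemma B.1. For the converse, take any finite list of distinct types. Lemma B.2(i) gives a menu in which each listed type has its own unique best item. By Lemma B.6, a $k$-state automaton outputs that item on every word of that type.

Such an automaton has at most $k$ different outputs, so there are at most $k$ types in total. Now list all of them. The resulting automaton determines the type of every live word, so Lemma B.5 gives $N(f)\le k$. Lemma B.4 completes the proof.

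(ii) Use lists of two types, for which $E_\eta$ has at most $d$ actions per state. For any two distinct types, some $k$-state automaton sends words of those types to different states. The product of all $k$-state automata is finite, and it therefore satisfies the hypothesis of Lemma B.5. Hence $N(f)<\infty$, and Lemma B.4 applies. ∎

### B.4 Lottery objectives

**Intuition:** A choice that is optimal for all initial distributions remains optimal when mixed with any other lottery. This forces $U$ to be monotone along every direction, and hence to depend on a single expectation.

*Proof of Theorem 3.3.* Lemma B.1 shows that (b) implies (a). Assume (a), and assume that $U$ is non-constant.

*Step 1: finite sets of trajectories.* Let $X$ be a finite set of at least two ultimately periodic trajectories. Let $K_X$ be the set of zero-sum vectors $v\in\mathbb R^X$ such that $U(z+\varepsilon v)\ge U(z)$ whenever $\varepsilon\ge0$ and both $z$ and $z+\varepsilon v$ have full support in $\Delta(X)$.

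This set is a cone, and it is closed because $U$ is continuous. It is also closed under addition. Indeed, a segment in direction $v+v'$ can be traversed by alternating small steps in directions $v$ and $v'$, without losing full support.

We claim that every zero-sum $v$ lies in $K_X$ or $-K_X$. After rescaling, write $v=\mu-\mu'$ with $\mu,\mu'\in\Delta(X)$. Build an environment with a start state that emits $x$ for each $x\in X$. Add a start state $s$ whose two actions launch $\mu$ and $\mu'$. The controller from (a) takes the first action with some probability $t$.

Let $z$ have full support, and let $0<p\le\min_xz(x)$. If $t>0$, write $z=p\mu'+(1-p)\nu$ with $\nu\in\Delta(X)$. Start at $s$ with probability $p$, and otherwise according to $\nu$. Comparison with the second action gives $U(z+ptv)\ge U(z)$. Chaining such steps along a segment shows that $v\in K_X$. If $t=0$, write $z=p\mu+(1-p)\nu$ instead. Comparison with the first action gives $-v\in K_X$.

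If $K_X$ is a proper cone, it lies in a half-space $\{v:\langle g_X,v\rangle\ge0\}$. By the claim it contains the interior of this half-space, and so equals it. If $K_X$ is the whole space, put $g_X=0$. In both cases, continuity shows that $U$ is a non-decreasing function of $\langle g_X,\cdot\rangle$ on all of $\Delta(X)$.

*Step 2: a single function.* The union of these simplices is dense, so $U$ is non-constant on one of them. By Step 1, there are ultimately periodic $x_0,x_1$ with $U(\delta_{x_0})<U(\delta_{x_1})$.

For $X\supseteq\{x_0,x_1\}$, normalise $g_X(x_0)=0$ and $g_X(x_1)=1$. If $X\subseteq X'$, the half-space of $g_{X'}|_X$ is contained in $K_X$, so $g_{X'}|_X=g_X$. We obtain one function $f$ on ultimately periodic trajectories, and a non-decreasing $\varphi$, such that $U(\mu)=\varphi(\int f\,d\mu)$ on every $\Delta(X)$.

The function $\varphi$ is continuous on $[0,1]$ and $\varphi(0)<\varphi(1)$. So some $c\in(0,1)$ satisfies $\varphi(c-\varepsilon)<\varphi(c+\varepsilon)$ for all small $\varepsilon>0$.

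*Step 3: continuity.* The function $f$ is bounded. Suppose that $f(\xi_n)\to+\infty$. Give $\xi_n$ probability $1/f(\xi_n)$ and give $x_0$ the rest. These lotteries have value $\varphi(1)$ but converge to $\delta_{x_0}$, which is impossible. The case $f(\xi_n)\to-\infty$ is symmetric, using $x_1$.

Let $|f|\le b$, and fix $p>0$ with $p(b+1)<\min(c,1-c)$. Suppose that $\mu,\mu'$ have means $m<m'$ under $f$. Choose $\nu\in\Delta(\{x_0,x_1\})$ with mean $(c-p(m+m')/2)/(1-p)$. Wherever the representation of Step 2 holds,
$$U(p\mu'+(1-p)\nu)-U(p\mu+(1-p)\nu)=\varphi\Big(c+\frac{p(m'-m)}2\Big)-\varphi\Big(c-\frac{p(m'-m)}2\Big)>0.\tag{4}$$

Suppose that $\xi_n$ and $\xi_n'$ share longer and longer prefixes, while $f(\xi'_n)-f(\xi_n)\ge\varepsilon>0$. Apply (4) to their point masses. The right side stays bounded away from zero. Along a subsequence, however, the two lotteries on the left have the same limit. This contradicts continuity of $U$. So $f$ is uniformly continuous and extends continuously to $\Sigma^\omega$.

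By density, $\int f\,d\mu'>\int f\,d\mu$ implies $U(\mu')\ge U(\mu)$ for arbitrary lotteries. If the means are equal, mix $\mu'$ with a little of a maximiser of $f$, mix $\mu$ with a little of a minimiser, and take limits to get the same conclusion. Thus $\varphi$ extends to a non-decreasing function with $U(\mu)=\varphi(\int f\,d\mu)$ everywhere. In particular, (4) holds for all lotteries.

*Step 4: memory.* Take any two-state environment with at most $d$ actions per state, and add separate chains that emit $x_0$ and $x_1$. All the resulting environments have size at most some fixed $n$. Take the $k$-state controller given by (a).

Suppose that, from some distribution on the original two states, it gave $f$ a smaller mean than another policy did. Mix this initial distribution with the start states of the added chains, as in (4). The controller would then fail to maximise $U$, a contradiction. So $k$ states suffice for $f$ in all these two-state environments, and Theorem 3.2(ii) gives (b). ∎

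### B.5 Negative results

The return of a $k$-state machine has $N(G)\le k$, because $G_w$ is a constant plus a non-negative multiple of the return from the state reached by $w$. By Lemma B.4, a continuous $f$ is therefore a machine return exactly when $N(f)<\infty$.

*Proof of Proposition 3.4.* For $f=\psi(G)$ we have $f_w=\psi(c_w+\gamma^{|w|}G)$ for a constant $c_w$, and every word is live. Normalise each $f_w$, and also $G$, to have minimum $0$ and maximum $1$.

Since $\psi'$ is uniformly continuous and bounded away from zero, the normalised $f_w$ converge uniformly to the normalised $G$ as $|w|\to\infty$. None of them equals it, because $G$ takes at least three values and $\psi$ is strictly concave or strictly convex. Hence $N(f)=\infty$, and Theorem 3.2(ii) gives the result. ∎

**Lemma B.7.** *Let $\sigma\in\Sigma$, and let $w_1\sigma,\dots,w_n\sigma$ be live and pairwise inequivalent. Then every adequate class shatters $\{w_1,\dots,w_n\}$.*

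*Proof by construction.* Apply Lemma B.2(ii) to the words $w_i\sigma$, and fix $I\subseteq\{1,\dots,n\}$. In a probe environment, let both actions at $D$ emit $\sigma$.

Action $1$ leads to a state from which the agent can launch $\mu_0$ or any $\mu_i$ with $i\in I$. Action $0$ leads to a state from which it can launch $\mu_0$ or any $\mu_i$ with $i\notin I$. After $w_i$, action $1$ is strictly better if $i\in I$, and action $0$ is strictly better otherwise. ∎

*Proof of Theorem 3.5.* For a $k$-state machine, an optimal action at $D$ can be chosen as a function of the machine state. There are at most $2^k$ such functions, so their VC dimension is at most $k$.

Otherwise $N(f)=\infty$. Call a live word *minimal* if no shorter word is equivalent to it. There are arbitrarily long minimal words. Prefixes of minimal words are minimal, because equivalence is preserved by live extensions.

Take a minimal word of length $T+1$. Its $T+1$ non-empty prefixes are live and pairwise inequivalent. At least $(T+1)/d$ of them end in the same label $\sigma$. Removing this last label and applying Lemma B.7 gives a shattered set of words of length at most $T$. ∎

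*Proof of Corollary 3.6.* Let $P$ be the number of real parameters, and let $T\ge2$. After a fixed word of length at most $T$, each coordinate of $z$ is a polynomial of degree at most $T+1$ in these parameters. For each activation pattern of the network, every pre-activation is then a polynomial of degree $O(T)$. So the decision on that word is determined by the signs of a bounded number of such polynomials.

We use the following form of Warren's bound (Goldberg and Jerrum, 1995): $m\ge P$ polynomials of degree at most $\Delta$ in $P$ variables realise at most $(8e\Delta m/P)^P$ sign vectors. Shattering $n\ge P$ words thus requires $2^n\le(CTn)^P$, where $C$ depends only on the architecture. Hence $n=O(\log T)$, and Theorem 3.5 applies. ∎

*Proof of Proposition 3.7.* Let $z_w=0$ for the empty word, and let $z_{w\sigma}=(d+1)(z_w+R(\sigma))$. In base $d+1$, the digits of $z_w$ are the rewards along $w$, followed by a zero. The rewards are non-zero digits, so $w\mapsto z_w$ is injective. Every decision rule is therefore a function of $z_w$, which proves (i).

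For $f=\log G$, the function $f_w$ equals $\log(z_w+G)$ plus a constant. If $z>z'$, then
$$\log(z+G)=\log(z-z'+e^u),\qquad u=\log(z'+G).$$
This is strictly convex in $u$, and $u$ takes at least three values. So all words are live and pairwise inequivalent. Lemma B.7 gives (ii), and $N(f)=\infty$ shows that $f$ is not a machine return.

Finally, let $d=2$ and take a one-state environment. Always play an action that maximises the probability of the label with reward $2$. Couple this policy with any other, using one shared uniform random number at each step. It then receives at least as much reward at every step, and so has at least as large a value of $\log G$. This proves (iii). ∎
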